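# The Deterministic Query Complexity of Individually Fair Centers

Claude

*Autonomous unpublished manuscript*

Let $P$ be a metric space of $n$ points, and let $r(p)$ be the radius of the smallest ball around $p$ that contains $n/k$ points. A set of $k$ centers is $c$-fair if every point $p$ has a center within distance $c\,r(p)$. Random sampling finds $10$-fair centers with $O(nk\log n)$ distance queries. We determine, up to a constant factor, how many queries are needed without randomness, for every fixed $k\ge3$ and every fixed $c\ge5$. The answer is $\Theta(n^{1+1/t})$ if $c=2t+1$ is an odd integer, and $\Theta(n^{1+2/(2t+1)})$ if $2t+1<c<2t+3$. For example, the factor $10$ takes $\Theta(n^{11/9})$ queries. The exponents $1+2/(2t+1)$ do not occur in the known trade-off for metric $1$-median, and they improve polynomially on the divide-and-conquer method that is optimal for $1$-center with outliers.

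## 1 INTRODUCTION

In center-based clustering, each data point is represented by its nearest center. Individual fairness, proposed by Jung et al. [2], asks that this center be about as close as the point's $\lceil n/k\rceil$-th nearest neighbor. Jung et al. showed that $k$ centers can always meet all of these demands up to a factor of $2$. Their algorithm reads every pairwise distance.

Ebbens et al. [1] gave two algorithms for the individually fair $k$-center problem. The first is deterministic and takes at least quadratic time. The second estimates the nearest neighbor distances from a random sample, runs in $\tilde O(nk)$ time, and has fairness factor $10$. With small probability the sample is unrepresentative, and then the fairness guarantee is lost. Since the guarantee is meant as a promise to each individual, it is natural to ask what it costs to make it unconditional:

*How many distances must a deterministic algorithm read in order to find $k$ centers that are $c$-fair?*

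In this paper, we answer this question for all $c\ge5$. One might expect the same answer as for finding a small ball that contains many points, a problem whose deterministic complexity has been studied [10]. But fair centers must serve every point, including the few about which the algorithm has learned little, and there is no spare center for them. We show that the cost of identifying and examining these exceptional points determines the complexity.

## 2 OUR CONTRIBUTIONS

Our main result is the following trade-off.

**Result 1** (see Theorem 12). *Fix $k\ge3$ and $c\ge5$, and let $j=\lfloor\frac{c-1}2\rfloor+\lceil\frac{c-1}2\rceil$. The deterministic query complexity of finding $k$ centers that are $c$-fair is $\Theta(n^{1+2/j})$.*

| factor $c$ | $5$ | $(5,7)$ | $7$ | $(7,9)$ | $9$ | $(9,11)$ |
|---|---|---|---|---|---|---|
| queries | $n^{3/2}$ | $n^{7/5}$ | $n^{4/3}$ | $n^{9/7}$ | $n^{5/4}$ | $n^{11/9}$ |

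The proof consists of two upper and two lower bounds. The upper bound at odd integers is a short adaptation of known techniques. The other upper bound needs a new algorithm.

**Result 2** (see Theorem 7). *For fixed integers $k,t\ge2$ and any $\varepsilon\in(0,\frac12]$, Algorithm FairCenters finds $(2t+1+\varepsilon)$-fair centers with $O(n^{1+2/(2t+1)}\log(1/\varepsilon))$ queries.*

The lower bounds also hold when $k$ grows with $n$.

**Result 3** (see Theorems 10 and 11). *Fix an integer $t\ge2$, let $k\ge3$, and let $n/k$ be sufficiently large. A deterministic algorithm needs $\Omega(n(n/k)^{2/(2t+1)})$ queries for any factor below $2t+3$, and $\Omega(n(n/k)^{1/t})$ queries for the factor $2t+1$.*

In particular, neither the fast algorithm of [1] nor its procedure for approximating fair radii can be derandomized in near-linear time, even with worse constant factors (Corollary 13).

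Result 2 bounds only the number of queries, as the algorithm uses exhaustive search between them. The isolated values at odd integers depend on distances of high precision: for polynomially bounded integer distances, Result 2 gives the factor $2t+1$ exactly, at the price of a logarithmic factor. We do not determine the complexity for $c<5$ or for $k=2$.

## 3 RELATED WORK

The algorithm of Jung et al. [2] is closely related to Plesník's algorithm for priority $k$-center [3]. Bicriteria approximations that combine individual fairness with a clustering objective were developed in [4, 5, 6], and Bateni et al. [7] gave a randomized $\tilde O(nk^2)$ time algorithm for $k$-means. Ebbens et al. [1] compute randomized $5$-approximations of all fair radii in $\tilde O(nk)$ time. We are not aware of earlier work on the deterministic query complexity of individual fairness.

The closest results concern a single center. For metric $1$-median, the best deterministic ratio with $O(n^{1+\theta})$ queries is $2\lceil1/\theta\rceil$, by results of Chang [8] and Wu [9]. Narayanan [10] studied $1$-center with outliers. Assuming that a ball of radius $r$ contains a given constant fraction of the points, he finds such a ball of radius $2tr$ in $O(n^{1+1/t})$ time, and shows with Chang's adversary that this time is optimal. Related adversaries were used for dynamic $k$-center by Bateni et al. [11] and for $k$-median by Costa and Farokhnejad [12].

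Section 5 combines Narayanan's recursion with the Greedy Capture rule of Chen et al. [13], and we claim little novelty for it. See [14] for connections between that rule and individual fairness. Our lower bounds take two ideas from Chang [8]: answering queries from a growing graph of bounded degree inside a shrinking dense graph, and finally moving a rarely queried point close to many others. The reservation of private points for each possible center and the decreasing perturbations in Section 7.3 are, to our knowledge, new. So is the selection procedure in Section 6.2.

## 4 PRELIMINARIES

Let $(P,d)$ be a metric space with $n=|P|$, let $k\le n$, and put $m=\lceil n/k\rceil$. We write $d(p,C)=\min_{q\in C}d(p,q)$. An algorithm knows $P$ and $k$, and a *query* reveals the exact value of one distance. The letter $t$ always denotes a positive integer.

**Definition 1** (fair radius). For $p\in P$, let $B_p$ be a set of $m$ points closest to $p$, including $p$ itself. The *fair radius* of $p$ is $r(p)=\max_{u\in B_p}d(p,u)$.

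The triangle inequality gives $\operatorname{diam}(B_p)\le2r(p)$ and $r(p)\le d(p,q)+r(q)$.

**Definition 2** (fair solution). A *$c$-fair solution* is a set $C\subseteq P$ with $|C|\le k$ and $d(p,C)\le c\,r(p)$ for all $p\in P$.

A $2$-fair solution always exists [2]. The *$\alpha$-fair $k$-center problem* of [1] asks for an $\alpha$-fair solution that minimizes $\max_p d(p,C)$.

We use two published facts about a $D$-regular graph $H$ on $n$ vertices. Let $\lambda$ be the largest absolute value of a nontrivial eigenvalue of $H$. First, there is an absolute constant $C_0$ such that, for all large $n$ and all even $D$ with $4\le D\le\sqrt n$, some such graph has $\lambda\le C_0\sqrt D$ [15]. Second, the number $e(U,V)$ of adjacent pairs in $U\times V$ satisfies the expander mixing lemma (see [16]):
$$\bigl|\,e(U,V)-D|U||V|/n\,\bigr|\le\lambda\sqrt{|U||V|}.\tag{1}$$

## 5 $(2t+1)$-FAIR CENTERS

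In this section, we give the simpler of the two algorithms. Let $x=\lceil m^{1/t}\rceil$.

**Algorithm 1: Capture$(V,s)$**

*Input:* A set $V\subseteq P$ and an integer $s\ge1$ with $|V|\le ks$.

1. If $s=1$, return $V$.
2. Write $s$ as a sum of at most $x$ positive integers $s_i\le\lceil s/x\rceil$. Partition $V$ into sets $V_i$ with $|V_i|\le ks_i$.
3. Let $A=\bigcup_i\text{Capture}(V_i,s_i)$. Give each $q\in A$ an empty list.
4. Process the pairs $(q,u)\in A\times V$ by non-decreasing distance. If $u$ is not yet captured, add it to the list of $q$. When a list reaches size $s$, open its owner, capture its points, and delete them from all lists.
5. Return the opened points.

**Theorem 3.** *Capture$(P,m)$ returns a $(2t+1)$-fair solution. It uses $O(tkn(n/k)^{1/t})$ queries, and its running time is larger by a factor of $O(\log n)$.*

*Proof.* Each opening captures $s$ new points, so every call returns at most $k$ points. We show by induction on $j$ that if $s\le x^j$, then every $B\subseteq V$ with $|B|\ge s$ contains a point within distance $j\operatorname{diam}(B)$ of the output.

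This is clear for $s=1$. Otherwise $|B\cap V_i|\ge s_i$ for some $i$, and $s_i\le x^{j-1}$. By induction, some $q\in A$ is within $(j-1)\operatorname{diam}(B)$ of one point of $B$, and hence within $j\operatorname{diam}(B)$ of all of them. When all pairs in $\{q\}\times B$ have been processed, some point of $B$ has been captured, since the list of $q$ cannot retain $s$ points. The center that captured it is at distance at most $j\operatorname{diam}(B)$.

Taking $B=B_p$ and $j=t$ gives a center within $r(p)+2t\,r(p)$ of $p$. Step 4 is executed on at most $t$ levels, and each level sorts and processes at most $kxn$ pairs. ∎

The same run approximates the fair radii. For $m\ge 2$, let $A$ be the set in the top call, and put $\tilde r(p)=\min_{q\in A}(d(p,q)+r(q))$. All distances needed for this have been queried. Some $q\in A$ has $d(p,q)\le(2t-1)r(p)$, and therefore $r(q)\le2t\,r(p)$. Thus $r(p)\le\tilde r(p)\le(4t-1)r(p)$. These values can replace the sampled ones in the fast algorithm of [1]. That algorithm then becomes deterministic, with cost factor $2+\varepsilon$ and fairness violation $8t-2$.

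## 6 $(2t+1+\varepsilon)$-FAIR CENTERS WITH FEWER QUERIES

Next, we show that an arbitrarily small slack lowers the exponent. Fix $k,t\ge2$. Hidden constants in this section depend only on $k$ and $t$, and we may assume that $n$ is large in terms of them. Put
$$z=\lceil n^{1/(2t+1)}\rceil,\qquad\eta=\frac1{2k^3},\qquad\mu=\Bigl\lceil\frac nk-k\eta n\Bigr\rceil\ge\frac n{2k}.$$

With $nz^2$ queries we can compare a pool of $z^2$ candidate centers with all points. We will arrange that each relevant point is too far from at most $z$ candidates. Some candidate therefore has only $O(n/z)$ exceptional points. We can afford $O(z^3)$ further queries for each of these, and we use the answers to choose the next pool.

### 6.1 A SPARSE SET OF PAIRS

We begin with a standard consequence of expansion.

**Lemma 4.** *There is a graph $H$ on $P$ with $O(nz^2)$ edges and the following property. Every $S\subseteq P$ with $|S|=\mu$ spans an edge and has a subset $S'$ of size $\Omega(n)$ such that, for all $Z\subseteq S$ with $|Z|\ge\eta n$ and all $j\ge1$, at most $n/z^{2j}$ points of $S'$ are more than $j$ steps from $Z$ in $H[S]$.*

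*Proof.* Let $\gamma=1/(8k)$ and $D=Kz^2$ for a large even constant $K$. As $D=O(n^{2/5})$, we can choose a $D$-regular graph $H$ with
$$\theta:=\lambda/D\le\min\{\gamma/2,\sqrt\eta\}/z.$$
By (1), the average degree of $H[S]$ is at least $D(\frac1{2k}-\theta)\ge2\gamma D$. Hence some nonempty $S'\subseteq S$ induces minimum degree at least $\gamma D$. Applying (1) with $U=V=S'$ gives $|S'|\ge(\gamma-\theta)n\ge\gamma n/2$.

Let $E_j$ be the set of points of $S'$ that are more than $j$ steps from $Z$. Since $e(E_1,Z)=0$, inequality (1) gives $|E_1|\le\theta^2n^2/|Z|\le n/z^2$. Every neighbor in $S'$ of a point of $E_{j+1}$ belongs to $E_j$. Therefore
$$\gamma|E_{j+1}|\le|E_{j+1}||E_j|/n+\theta\sqrt{|E_{j+1}||E_j|}.$$
Since $|E_j|/n\le1/z^2\le\gamma/2$, it follows that $|E_{j+1}|\le(2\theta/\gamma)^2|E_j|\le|E_j|/z^2$. ∎

The graph $H$ and the sets $S'$ do not depend on the metric, so finding them takes no queries.

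### 6.2 CHOOSING ONE CENTER

Let $S\subseteq P$ have size $\mu$, and let $\delta>0$ be the largest length $d(u,v)$ of an edge of $H[S]$. We call a point $p\in P$ *attached* to $S$ if
$$r(p)\ge\delta/2\quad\text{and}\quad|B_p\cap S|\ge\eta n.$$
Our goal is a single center that serves all attached points.

**Claim 5.** *Let $p$ be attached to $S$. Then*

1. *$d(p,v)\le r(p)+(t-1)\delta$ for all but at most $z^3$ points $v\in S'$,*
2. *$d(p,v)\le r(p)+t\delta$ for all but at most $z$ points $v\in S'$,*
3. *$d(p,v)\le r(p)+(t+1)\delta$ for all $v\in S'$.*

*Proof.* A point within $j$ steps of $Z=B_p\cap S$ in $H[S]$ is within distance $r(p)+j\delta$ of $p$. Apply Lemma 4 for $j=t-1,t,t+1$, and use $n\le z^{2t+1}$. ∎

Algorithm 2 uses the parameters $\xi=\eta/6$, $N=1+\log_2(1+2/\varepsilon)$ and $L=\lfloor2N/\eta\rfloor+1$. Ties and choices are resolved in a fixed order.

**Algorithm 2: OneCenter$(S,\delta)$**

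1. Choose $A\subseteq S'$ with $|A|=\lceil2z^3/\xi\rceil$. Initially no point is *examined*.
2. For $i=1,\dots,L$:
   - (a) Choose a pool $W_i\subseteq A$ of size $z^2$ that contains, for each examined point $p$, at most $\xi z^2$ of the $z^3$ points of $A$ farthest from $p$.
   - (b) Query $W_i\times P$. Each $u\in P$ *marks* the $z$ points of $W_i$ farthest from it. Let $g_i(u)$ be the smallest radius of a ball around $u$ that contains all but at most $\xi z^2$ points of $W_i$.
   - (c) Choose $v_i\in W_i$ that is marked by at most $3n/z$ points and satisfies $d(u,v_i)\le g_i(u)$ for all but at most $3\xi n$ points $u\in P$.
   - (d) Examine every point $p$ that marked $v_i$ in this iteration, by querying $\{p\}\times A$.
3. For $u\in P$ and $0\le i\le L$, put $e_i(u)=\max\bigl(\{0\}\cup\{g_j(u)-t\delta: j>i\}\bigr)$. For $i\ge1$, say that $u$ *jumps* at $i$ if
$$e_i(u)\le\delta\quad\text{and}\quad g_i(u)-t\delta>2e_i(u)+\varepsilon\delta/2.$$
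4. Return $v_i$ for an index $i$ at which fewer than $\eta n/2$ points jump.

The algorithm does not know the fair radii, so it cannot test a candidate directly. Instead, step 3 compares each pool with the later ones. If $v_i$ fails to serve an attached point $p$, then most of every later pool is noticeably closer to $B_p$ than $v_i$ is.

**Lemma 6.** *Algorithm 2 is well defined and makes $O(nz^2\log(1/\varepsilon))$ queries. Its output is within distance $(2t+1+\varepsilon)r(p)$ of every point $p$ attached to $S$.*

*Proof.* We first check that all choices are possible. Step 1 is possible because $z^3=o(n)$.

In step 2(a), the $z^3$ points farthest from $p$ form at most a $\xi/2$ fraction of $A$. By Hoeffding's inequality for sampling without replacement [17], a uniformly random pool violates the condition for $p$ with probability at most $e^{-\xi^2z^2/2}<1/n$. So a suitable pool exists. It can be found without further queries.

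In step 2(c), an average point $v\in W_i$ is marked by $n/z$ points and has $d(u,v)>g_i(u)$ for at most $\xi n$ points $u$. By Markov's inequality, each of the two conditions excludes at most a third of $W_i$.

For step 4, fix $u$ and let $i$ decrease from $L$ to $1$. We always have $e_{i-1}(u)\ge e_i(u)$, and a jump at $i$ gives $e_{i-1}(u)>2e_i(u)+\varepsilon\delta/2$. After $s$ jumps the value is at least $(2^s-1)\varepsilon\delta/2$, and another jump requires it to be at most $\delta$. Thus $u$ jumps at most $N$ times. There are at most $nN<L\eta n/2$ jumps in total, so a suitable index exists.

Each iteration makes at most $nz^2+(3n/z)|A|=O(nz^2)$ queries, and $L=O(\log(1/\varepsilon))$.

Now let $v_i$ be the output. Suppose that an attached point $p$, with $r=r(p)$, has
$$d(p,v_i)>(2t+1+\varepsilon)r.\tag{2}$$
Since $\delta\le2r$, this distance exceeds $r+t\delta$. By Claim 5(2), $p$ marked $v_i$, so $p$ was examined in iteration $i$.

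Let $u\in B_p$ and $j>i$. By Claim 5(1) and step 2(a), all but at most $\xi z^2$ points of $W_j$ are within $r+(t-1)\delta$ of $p$. Hence $g_j(u)\le2r+(t-1)\delta$. As $2r-\delta\ge0$, we obtain
$$e_i(u)\le2r-\delta.$$
Claim 5(3) and (2) give $2tr<(t+1)\delta$, so $e_i(u)<\delta/t\le\delta$. On the other hand, (2) and the triangle inequality give
$$d(u,v_i)-t\delta>t(2r-\delta)+\varepsilon r\ge2e_i(u)+\varepsilon\delta/2.$$
Thus every $u\in B_p$ with $d(u,v_i)\le g_i(u)$ jumps at $i$. By step 2(c), there are at least $\eta n-3\xi n=\eta n/2$ such points. This contradicts step 4. ∎

### 6.3 CHOOSING $k$ CENTERS

**Algorithm 3: FairCenters**

1. Query all edges of $H$. Set $R=P$ and $C=\emptyset$.
2. While $|R|\ge\mu$:
   - (a) Choose $S\subseteq R$ of size $\mu$ that minimizes the largest length $\delta$ of an edge of $H[S]$.
   - (b) Add OneCenter$(S,\delta)$ to $C$, and remove $S$ from $R$.
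3. Return $C$.

**Theorem 7.** *For fixed $k,t\ge2$ and any $\varepsilon\in(0,\frac12]$, Algorithm 3 returns a $(2t+1+\varepsilon)$-fair solution using $O(n^{1+2/(2t+1)}\log(1/\varepsilon))$ queries.*

*Proof.* Since $(k+1)\mu\ge(1+\frac{k-1}{2k^2})n>n$, there are at most $k$ rounds. This gives $|C|\le k$ and, by Lemmas 4 and 6, the query bound.

Suppose that $d(p,C)>(2t+1+\varepsilon)r(p)$ for some $p$. Consider a round that starts with $|B_p\cap R|\ge\mu$. Any $\mu$ points of $B_p\cap R$ are an admissible choice in step 2(a), so $\delta\le2r(p)$. By Lemma 6, $p$ is not attached to $S$. Hence the round removes fewer than $\eta n$ points of $B_p$.

By induction, after $i\le k$ rounds we have $|B_p\cap R|\ge n/k-i\eta n$, and therefore $|B_p\cap R|\ge\mu$. This contradicts $|R|<\mu$ at termination. ∎

If all distances are integers bounded by $\Lambda$, take $\varepsilon=1/(2\Lambda)$. Then $d(p,C)\le(2t+1)r(p)+\frac12$, so the solution is $(2t+1)$-fair.

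## 7 LOWER BOUNDS

We now show that both algorithms are optimal. Fix $t\ge2$, let $k\ge3$ be arbitrary, and let $m$ be large in terms of $t$. The two proofs share one adversary.

### 7.1 THE ADVERSARY

Each proof will specify a degree bound $D\le\sqrt m$ that tends to infinity with $m$. Put $Q=\lfloor10^{-7}mD\rfloor$. Consider a deterministic algorithm that makes fewer than $kQ/10$ queries, never repeats a query, and outputs a set $C$ of at most $k$ points.

**Blocks.** Split $P$ as evenly as possible into $\lceil3k/5\rceil$ blocks. Points in different blocks are at distance $10t$. For $k\ge3$ we have $\lceil3k/5\rceil\le3k/4$, so each block can be partitioned into sets $X$ and $Y$ with $|X|\ge1.2m$ and $|Y|=\lceil m/10\rceil$. We describe the adversary for one block, and count only queries inside that block.

**Heavy points.** A point becomes *heavy* once $\lceil m/20\rceil$ queries involving it have been answered. Let $v_1,v_2,\dots$ be the heavy points in order of appearance. When $v_i$ becomes heavy, the adversary reserves a set $Y_i\subseteq Y$ of *eligible* points, meaning points that are not heavy and have not been queried with $v_i$. The pairs $\{v_i,p\}$ with $p\in Y_i$ are *private*.

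**Answers.** The adversary maintains a graph $F$ on the block, initially without edges. A point of $X$ is *open* if it is not heavy and has degree less than $D$ in $F$. Let $F^+$ be $F$ together with a clique on the open points. The points of $Y$ are isolated in both graphs.

A queried pair $\{u,v\}$ receives a permanent *cap* $\ell(u,v)\in[3,2t+3]$, by a rule given later. The answer is
$$\min\{2\operatorname{dist}_{F^+}(u,v),\ \ell(u,v)\}.$$
If $u$ and $v$ are connected in $F^+$, the adversary then adds the edges of a shortest path between them to $F$. This adds at most one edge, since a shortest path contains at most two open points. So $F$ has maximum degree at most $D$.

At any moment, we can give each unqueried pair the cap it would receive if it were queried next. For a graph $G$ with $F\subseteq G\subseteq F^+$ and for $u\ne v$, we then define
$$d_G(u,v)=\min\{2\operatorname{dist}_G(u,v),\ \ell(u,v)\}.$$

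**Lemma 8.** *The function $d_G$ agrees with all previous answers.*

*Proof.* Over time, $F$ only gains edges and $F^+$ only loses edges. So $G$ is contained in the graph $F^+$ used for any earlier query, and it contains the shortest path stored for that query, if there was one. The graph distance of that pair is therefore unchanged. ∎

We will check for both cap rules that $d_G$ is always a metric. Once a block has received $Q$ queries, the adversary fixes its current metric $d_F$ and uses it from then on.

**The final block.** At most $k/2$ blocks contain two or more centers, so at least $k/10$ blocks contain at most one. One of these has received fewer than $Q$ queries. Let $q$ be its center, or any of its points if it has no center. If $q$ is not heavy, we declare it heavy now and reserve a set for it. Thus $q=v_i$ for some $i$.

The following bounds hold throughout, including this last step.

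- There are at most $40Q/m+1\le D$ heavy points.
- At each reservation, at least $m/10-\lceil m/20\rceil-D\ge m/25$ points are eligible.
- At most $2Q/D+D\le m/100$ points of $X$ are not open. So at least $m$ open points remain after excluding any $m/10$ points.

Let $N_j(v)$ be the set of points within $j$ steps of $v$ in the final graph $F$. It has size at most $2D^j$. The next lemma moves a reserved point, using the one-point extension of a metric due to Katětov [18].

**Lemma 9.** *Let $p\in Y_i$, and let $T$ consist of $q$ and all points of the block that were queried with $p$. Let $B\subseteq X\setminus T$ be a set of $m$ open points, and let $G$ be $F$ together with a clique on $B$. Suppose that, for some $\rho\in[1,2]$,*
$$|\ell(p,v)-d_G(b,v)|\le\rho\qquad\text{for all }b\in B,\ v\in T.\tag{3}$$
*Then there is a metric on $P$, consistent with all answers, in which $r(p)\le\rho$ and $d(p,C)\ge\ell(p,q)$.*

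*Proof.* Define $f(b)=\rho$ for $b\in B$ and $f(v)=\ell(p,v)=d_G(p,v)$ for $v\in T$. For all $y,y'\in B\cup T$ we have
$$|f(y)-f(y')|\le d_G(y,y')\le f(y)+f(y').\tag{4}$$
Within $T$, this is the triangle inequality for $d_G$. Within $B$, it holds because all distances are $2$. For mixed pairs it follows from (3) and $\rho\le f(v)$.

Keep $d_G$ on the pairs that do not contain $p$, and set
$$d(p,u)=\min_{y\in B\cup T}\bigl(f(y)+d_G(y,u)\bigr).$$
By the left inequality in (4), this extends $f$. By construction, $|d(p,u)-d(p,u')|\le d_G(u,u')$. By the right inequality in (4), $d_G(u,u')\le d(p,u)+d(p,u')$. So $d$ is a metric on the block, and by Lemma 8 it agrees with all answers.

Use $d_F$ in every other block. All distances inside blocks are at most $2t+5\le10t$, so we obtain a metric on $P$. The set $B$ shows that $r(p)\le\rho$. Finally, $d(p,q)=\ell(p,q)$, and every center other than $q$ is at distance $10t$ from $p$. ∎

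To verify (3), we use the following observation. If $B$ avoids $N_j(v)$, then $2\operatorname{dist}_G(b,v)\ge2j+2$ for all $b\in B$. Indeed, a path from $v$ uses only edges of $F$ until it first reaches $B$.

### 7.2 FACTORS BELOW $2t+3$

**Theorem 10.** *Fix $t\ge2$ and $c<2t+3$. For $k\ge3$ and sufficiently large $n/k$, every deterministic algorithm that finds $c$-fair solutions makes $\Omega(n(n/k)^{2/(2t+1)})$ queries in the worst case.*

*Proof.* Put $z=m^{1/(2t+1)}$ and
$$D=\lfloor z^2\rfloor,\qquad M=\lfloor z^3/50\rfloor,\qquad J=\lfloor z/100\rfloor,\qquad w=\lfloor m/(10^4z)\rfloor.$$
Each reserved set consists of $w$ eligible points that lie in fewer than $J$ earlier reserved sets. This is possible, because at most $Dw/J\le m/50$ points have been reserved $J$ times.

The cap of a pair is given by the first applicable rule.

1. A private pair has cap $2t+3$.
2. A pair $\{u,v\}$ with $u\in Y$ and $v\in X$ has cap $2t+1$ if $u$ is not heavy and has so far appeared in fewer than $M$ queries.
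3. Every other pair has cap $2t+2$.

We check that $d_G(u,v)\le d_G(u,y)+d_G(y,v)$ for distinct $u,v,y$. If neither term on the right equals its cap, this follows from the triangle inequality in $G$. Otherwise the right side is at least $2t+3$, which bounds every distance. So $d_G$ is a metric.

Let $q=v_i$ be as in Section 7.1. Since $wM\ge mz^2/(2\cdot10^6)>2Q$, some $p\in Y_i$ has appeared in fewer than $M$ queries. This point is not heavy, so it lies in at most $J$ private pairs. We choose $B$ so that (3) holds with $\rho=1$. There are four kinds of points $v\in T$.

- *The pair $\{p,v\}$ is private and $v\in X$.* Exclude $N_t(v)$ from $B$. Then $d_G(b,v)=2t+2$, while $\ell(p,v)=2t+3$.
- *The pair is private and $v\in Y$.* Here $v$ is heavy, so at most $M$ points of $X$ have cap $2t+1$ with $v$. Exclude them. Again $d_G(b,v)=2t+2$.
- *The pair is not private and $v\in X$.* Here $\ell(p,v)=2t+1$. Exclude $N_{t-1}(v)$. Then $d_G(b,v)\in[2t,2t+2]$.
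- *The pair is not private and $v\in Y$.* Here $\ell(p,v)=2t+2$ and $d_G(b,v)\in[2t+1,2t+3]$, so nothing needs to be excluded.

Since $t\ge2$, we have $M\le2z^{2t}$. The number of excluded points is therefore at most
$$J\cdot2z^{2t}+M\cdot2z^{2t-2}\le m/50+m/25<m/10,$$
and they include $T\cap X$. Hence a suitable set $B$ exists. Lemma 9 gives a metric on which the algorithm outputs $C$, although $r(p)\le1$ and $d(p,C)\ge2t+3$. A correct algorithm therefore needs at least $kQ/10=\Omega(nD)$ queries. ∎

### 7.3 THE FACTOR $2t+1$

To defeat the factor $2t+1$, an arbitrarily small violation is enough. The adversary exploits this by giving successive heavy points smaller and smaller margins.

**Theorem 11.** *Fix $t\ge2$. For $k\ge3$ and sufficiently large $n/k$, every deterministic algorithm that finds $(2t+1)$-fair solutions makes $\Omega(n(n/k)^{1/t})$ queries in the worst case.*

*Proof.* Put
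$$D=\lfloor(m/1000)^{1/t}\rfloor,\qquad w=\lfloor m/(100D)\rfloor,\qquad\varepsilon_j=\tfrac12(2t+1)^{-j}\quad(j\ge0).$$
Each reserved set consists of $w$ eligible points that have not been reserved before and have so far appeared in at most $D$ queries. This is possible, because these conditions rule out at most $Dw+2Q/D\le m/50$ points.

The cap of a pair is given by the first applicable rule.

1. A private pair $\{v_j,u\}$ with $u\in Y_j$ has cap $2t+1+\varepsilon_{j-1}+\varepsilon_j$.
2. A pair inside $Y$ has cap $2t$.
3. A pair containing a heavy point $v_j$ has cap $2t+\varepsilon_{j-1}$. If both points are heavy, use the smaller index.
4. A pair $\{u,v\}$ with $u\in Y_j$ and $v\in X$, where $v$ is not adjacent to $v_j$ in $F$, has cap $2t-1+\varepsilon_j$. We call such a pair *short*.
5. Every other pair has cap $2t$.

All caps lie in $[2t-1,2t+2]$. Only private caps exceed $2t+\frac12$, and only short caps are below $2t$.

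To see that $d_G$ is a metric, suppose that $d_G(u,v)>d_G(u,y)+d_G(y,v)$. One term on the right must equal its cap, say $d_G(u,y)$. Then $d_G(y,v)<3$, so $y$ and $v$ are adjacent points of $X$ and $d_G(y,v)=2$. It follows that $\{u,y\}$ is short and $\{u,v\}$ is private. The reserved sets are disjoint, so $u\in Y_j$ for a unique $j$, and $v=v_j$. A heavy point is not open, so its neighbors in $G$ are its neighbors in $F$ at the time it became heavy. Thus rule 4 did not apply to $\{u,y\}$, a contradiction.

Let $q=v_i$ be as in Section 7.1. Since $wD^2\ge mD/200>2Q$, some $p\in Y_i$ has appeared in fewer than $D^2$ queries. As $D^2\le m/1000$, this point is not heavy, and its only private pair is $\{p,q\}$. We choose $B$ so that (3) holds with $\rho=1+\varepsilon_i$. Recall that no point of $B$ is heavy. There are again four kinds of points $v\in T$.

- *The point $v=q$.* Exclude $N_t(q)$ and the at most $\lceil m/20\rceil$ points that were queried with $q$ before it became heavy. By rule 3, $d_G(b,q)=2t+\varepsilon_{i-1}=\ell(p,q)-\rho$.
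- *The pair $\{p,v\}$ is short.* Exclude $N_{t-2}(v)$. Then $d_G(b,v)\ge2t-2=\ell(p,v)-\rho$. When this pair was queried, $v_i$ was heavy and $v$ was not. So $\ell(b,v)$ is either $2t$ or $2t+\varepsilon_{j-1}$ with $j>i$. Hence $d_G(b,v)\le2t+\varepsilon_i=\ell(p,v)+1$.
- *Any other $v\in X$.* Such a point is heavy, or is adjacent to $q$, or was queried with $p$ before $p$ was reserved. There are at most $3D$ of them. Exclude $N_{t-1}(v)$. Then both $\ell(p,v)$ and $d_G(b,v)$ lie in $[2t,2t+\frac12]$.
- *Any other $v\in Y$.* Here $\ell(p,v)=2t$ and $d_G(b,v)\in[2t-1,2t+\frac12]$, so nothing needs to be excluded.

The number of excluded points is at most
$$\lceil m/20\rceil+2D^t+D^2\cdot2D^{t-2}+3D\cdot2D^{t-1}=\lceil m/20\rceil+10D^t<m/10,$$
and they include $T\cap X$. Hence a suitable set $B$ exists. In the metric given by Lemma 9,
$$d(p,C)\ge2t+1+(2t+2)\varepsilon_i>(2t+1)(1+\varepsilon_i)\ge(2t+1)r(p).$$
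A correct algorithm therefore needs at least $kQ/10=\Omega(nD)$ queries. ∎

### 7.4 THE TRADE-OFF

The four bounds together give our main theorem.

**Theorem 12.** *Fix integers $k\ge3$ and $t\ge2$, and fix $c\in[2t+1,2t+3)$. The deterministic query complexity of finding a $c$-fair solution is*
$$\Theta\bigl(n^{1+1/t}\bigr)\ \text{ if }c=2t+1,\qquad\Theta\bigl(n^{1+2/(2t+1)}\bigr)\ \text{ if }c>2t+1.$$

*Proof.* The first case follows from Theorems 3 and 11. The second follows from Theorem 7 with $\varepsilon=\min\{\frac12,c-2t-1\}$, together with Theorem 10. ∎

The lower bounds carry over to the two tasks that Ebbens et al. [1] solve by sampling.

**Corollary 13.** *Fix $k\ge3$ and $c\ge5$. The lower bound of Theorem 12 holds for every deterministic algorithm that*

1. *computes values with $r(p)\le\tilde r(p)\le\frac c2r(p)$ for all $p\in P$, or*
2. *approximates $\alpha$-fair $k$-center for some $\alpha\ge2$ with fairness violation $c/\alpha$, whatever its cost guarantee.*

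*In particular, deterministic $5$-approximation of the fair radii takes $\Omega(n^{11/9})$ queries.*

*Proof.* For the first task we use the greedy rule of [1, 2]. Scan $P$ by non-decreasing $\tilde r$, and add $p$ to $C$ if $d(p,C)>2\tilde r(p)$. The balls of radius $\tilde r(q)$ around the chosen points $q$ are disjoint, and each contains at least $n/k$ points. So $|C|\le k$, and we obtain a $c$-fair solution with $O(nk)$ further queries.

For the second task, every instance is feasible because $\alpha\ge2$. The algorithm must therefore always return a $c$-fair solution. ∎
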